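\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Int}[1]{\mathrm{Int}(#1)}
\newcommand{\cseg}[1]{\mathrm{Seg}^c_{#1}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cond}{Condition}

\title{A short proof that alternative $c$-convexity characterizes Loeper's property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jeong proved that the functions lying below their $c$-chords are exactly the $c$-convex functions if and only if the cost $c$ has Loeper's property. We give a short, self-contained proof. One direction separates a point from a convex set, and the other flattens the vertex of a $c$-cone. No second derivative of the cost is used, so the theorem extends to $C^1$ costs and the non-degeneracy hypothesis can be dropped.
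\end{abstract}

\section{Introduction}

Whether optimal transport maps are regular depends on the cost function $c$. Ma, Trudinger and Wang \cite{MTW05} identified the relevant hypothesis, a sign condition on a tensor built from derivatives of $c$ up to order four. Loeper \cite{Loe09} showed that the weak form of this MTW condition is necessary for regularity.

The condition has since been restated in several geometric ways. For smooth costs it is equivalent to a maximum principle, now called Loeper's property \cite{Loe09}. Kim and McCann \cite{KM10} read it as a curvature bound, Guillen and Kitagawa \cite{GK15} gave a quantitative form of the maximum principle, and Rankin \cite{Ran23} gave a further geometric interpretation. Loeper and Trudinger \cite{LT21}, \cite{LT25} developed the associated convexity theory for $C^2$ costs.

Jeong \cite{Jeo25} found a characterization in which no derivative appears. A convex function can be described as a supremum of affine functions, or as a function lying below its chords. When $\langle x,y\rangle$ is replaced by $-c(x,y)$, the first description gives the $c$-convex functions, and the second gives Jeong's \emph{alternative $c$-convex functions} (Definition \ref{def: alt}). The theorem below says when the two classes agree. Its hypotheses are spelled out in Section \ref{sec: cost}.

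\begin{Thm}[Main theorem]\label{thm: main}
Let $\X, \Y \subset \Rn$ be compact sets with non-empty interior, and let $c: \X \times \Y \to \R$ be a bi-twisted $C^1$ cost for which $\X$ and $\Y$ are $c$-convex with respect to each other.
\begin{enumerate}
\item If $c$ has Loeper's property, then the $c$-convex functions and the alternative $c$-convex functions are the same.
\item If $c$ does not have Loeper's property, then some alternative $c$-convex function fails to be $c$-convex.
\end{enumerate}
\end{Thm}

The main theorem of \cite{Jeo25} is the case in which $c$ also has a continuous, invertible mixed Hessian. The proof there, the only earlier one we know of, rests on a study of $c$-chords, sections and normal cones, and on quantitative estimates for tilted $c$-affine functions. We need none of these. To a function $\phi$ and points $x,z\in\X$ we attach the set $S(x,z)$ of those $y$ for which the function $-c(\cdot,y)+h$ that equals $\phi$ at $x$ is at most $\phi$ at $z$. For each fixed $x$, alternative $c$-convexity says that these sets meet \emph{in pairs}, while $c$-convexity says that they \emph{all} meet. Each part of the theorem then takes at most a page.

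Several ideas come from earlier work. In the first part we follow \cite[Subsection 5.1]{Jeo25} in working at points of differentiability and concluding by density. A separation argument is used there to show that $D\phi(x)$ lies in $-D_xc(x,\Y)$. Our observation is that, with $S(x,z)$ in place of $\Y$, it proves the global support inequality at once. In the second part, the device of raising a $c$-convex function to a $c$-affine function inside one ball, and then disproving $c$-convexity by the twist condition, is from \cite[Subsection 5.2]{Jeo25}. The simplification lies in the function that is raised. Ours has a single vertex: it is a thickened form of Loeper's maximum of two $c$-affine functions \cite{Loe09}, similar to the $c$-cones of \cite{FKM13} and \cite{GK15}. It allows compactness to replace all the estimates. Finally, the symmetry of Loeper's property in $x$ and $y$ is known for non-degenerate $C^2$ costs \cite{LT21}, \cite{LT25}. We prove it under our hypotheses, from the same lemma that yields the counterexample.

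Section \ref{sec: cost} contains the hypotheses and that lemma. Section \ref{sec: alt} expresses alternative $c$-convexity through the sets $S(x,z)$. The two parts of the main theorem are proved in Subsections \ref{subsec: first} and \ref{subsec: second}.

\subsection*{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\Int{E}$ and $\overline{E}$ for the interior and closure of $E$ in $\Rn$. Beyond calculus, we use three classical facts:
\begin{itemize}
\item a point outside a non-empty compact convex set is strictly separated from it by a hyperplane;
\item a locally Lipschitz function on an open subset of $\Rn$ is differentiable almost everywhere (Rademacher's theorem);
\item a continuous injection from an open subset of $\Rn$ into $\Rn$ is an open map (invariance of domain).
\end{itemize}

\section{Conditions on the cost function}\label{sec: cost}

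\subsection{The conditions and Loeper's property}
Throughout, $\X,\Y\subset\Rn$ are compact with non-empty interior, and the following two conditions hold.

\begin{Cond}\label{cond: twist}
The cost $c$ and its gradients $D_xc$, $D_yc$ are continuous on $\X\times\Y$. It is \emph{bi-twisted}: the maps $-D_xc(x,\cdot):\Y\to\Rn$ and $-D_yc(\cdot,y):\X\to\Rn$ are injective for all $x\in\X$ and $y\in\Y$.
\end{Cond}

Write $[E]_x=-D_xc(x,E)$ for $E\subset\Y$, and $[E]_y=-D_yc(E,y)$ for $E\subset\X$.

\begin{Cond}\label{cond: convex}
The sets $\X$ and $\Y$ are \emph{$c$-convex with respect to each other}: $[\Y]_x$ and $[\X]_y$ are convex for all $x\in\X$ and $y\in\Y$.
\end{Cond}

For $x,x_0,x_1\in\X$, $y,y_0,y_1\in\Y$ and $t\in[0,1]$, the equations
\begin{align*}
D_yc(x_t,y)&=(1-t)D_yc(x_0,y)+tD_yc(x_1,y),\\
D_xc(x,y_t)&=(1-t)D_xc(x,y_0)+tD_xc(x,y_1)
\end{align*}
therefore determine unique points $x_t\in\X$ and $y_t\in\Y$. These points trace out \emph{$c$-segments}, and we write $x_t\in\cseg{y}[x_0,x_1]$ and $y_t\in\cseg{x}[y_0,y_1]$.

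\begin{Lem}\label{lem: top}
The point $y_t\in\cseg{x}[y_0,y_1]$ depends continuously on $(x,y_0,y_1,t)$, the map $-D_xc(x,\cdot)$ is open on $\Int{\Y}$, and $\Int{\Y}$ is dense in $\Y$. The same holds with the roles of $\X$ and $\Y$ exchanged.
\end{Lem}
\begin{proof}
The map $(x,y)\mapsto(x,-D_xc(x,y))$ is a continuous injection of a compact set, so its inverse is continuous. This gives the first claim, and invariance of domain gives the second. Thus the convex set $[\Y]_x$ has non-empty, hence dense, interior. The inverse of $-D_xc(x,\cdot)$ carries this interior to a dense subset of $\Y$, which is open in $\Rn$ by invariance of domain. The last claim holds because Conditions \ref{cond: twist} and \ref{cond: convex} are symmetric.
\end{proof}

\begin{Def}
The cost has \emph{Loeper's property} if
\begin{equation}\label{L}\tag{L}
-c(x_t,y)+c(x_t,\by)\le\max_{i=0,1}\{-c(x_i,y)+c(x_i,\by)\}
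\end{equation}
for all $x_0,x_1\in\X$, $y,\by\in\Y$ and $x_t\in\cseg{\by}[x_0,x_1]$. The \emph{dual property}, obtained by exchanging the variables, is that
\begin{equation}\label{L*}\tag{L*}
-c(z,y_t)+c(x,y_t)\le\max_{i=0,1}\{-c(z,y_i)+c(x,y_i)\}
\end{equation}
for all $y_0,y_1\in\Y$, $x,z\in\X$ and $y_t\in\cseg{x}[y_0,y_1]$.
\end{Def}

\subsection{$c$-affine functions}
A \emph{$c$-affine function} is a function $-c(\cdot,y)+h$ with $y\in\Y$ and $h\in\R$. The next lemma describes a failure of \eqref{L*} in terms of differences of such functions.

\begin{Lem}\label{lem: key}
Suppose that \eqref{L*} fails. Then there are points $\bx,\bz\in\X$ and $\by\in\Y$, an open ball $B$ centered at $\bx$ with $\overline{B}\subset\Int{\X}$, and a non-empty compact set $A\subset\Int{\Y}$, such that the functions
\begin{equation}\label{eqn: f}
f_y(x)=-c(x,y)+c(\bx,y)+c(x,\by)-c(\bx,\by)
\end{equation}
have the following properties.
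\begin{itemize}
\item[(a)] $f_y(\bz)<0$ for every $y\in A$.
\item[(b)] For any distinct $x,z\in\overline{B}$, there is $y\in A$ with $f_y(x)>f_y(z)$.
\end{itemize}
\end{Lem}

Note that $f_y(\bx)=0$ for all $y\in\Y$, and that $f_{\by}\equiv0$.

\begin{proof}
Let \eqref{L*} fail at $(x,z,y_0,y_1,t)=(\bx,\bz,y_0,y_1,t)$. The failure is a strict inequality, so by Lemma \ref{lem: top} we may assume that $\bx\in\Int{\X}$ and $y_0,y_1\in\Int{\Y}$. With $\by=y_t$, it reads $f_{y_i}(\bz)<0$ for $i=0,1$. Hence (a) holds for a small compact neighborhood $A\subset\Int{\Y}$ of $\{y_0,y_1\}$.

Put $Q(y)=Df_y(\bx)=-D_xc(\bx,y)+D_xc(\bx,\by)$. Since $\by=y_t$,
\begin{equation}\label{eqn: balance}
(1-t)Q(y_0)+tQ(y_1)=0.
\end{equation}
By Lemma \ref{lem: top}, $Q(A)$ contains the closed balls of some radius $r>0$ about $Q(y_0)$ and $Q(y_1)$. By uniform continuity of $D_xc$, we can choose $B$ so small that $\|Df_y-Q(y)\|<r$ on $\overline{B}$ for every $y\in A$.

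Given distinct $x,z\in\overline{B}$, let $v=(x-z)/\|x-z\|$. By \eqref{eqn: balance}, $\langle Q(y_i),v\rangle\ge0$ for some $i$. Take $y\in A$ with $Q(y)=Q(y_i)+rv$. Then $\langle Q(y),v\rangle\ge r$, so $\langle Df_y,v\rangle>0$ on $\overline{B}$. Thus $f_y$ increases strictly along the straight segment from $z$ to $x$, which proves (b).
\end{proof}

\begin{Cor}\label{cor: dual}
The properties \eqref{L} and \eqref{L*} are equivalent.
\end{Cor}
\begin{proof}
By symmetry, it suffices to show that \eqref{L} fails if \eqref{L*} does. Apply Lemma \ref{lem: key}. By (a) we have $\bz\neq\bx$, so $x_s\in\cseg{\by}[\bx,\bz]$ lies in $B\setminus\{\bx\}$ for small $s>0$. By (b) and (a), some $y\in A$ satisfies
\[
f_y(x_s)>f_y(\bx)=0>f_y(\bz).
\]
This violates \eqref{L}, since $f_y$ differs from $-c(\cdot,y)+c(\cdot,\by)$ by a constant.
\end{proof}

\subsection{$c$-convex functions}

\begin{Def}
A function $\phi:\X\to\R$ is \emph{$c$-convex} if
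\[
\phi(x)=\sup_{y\in\Y}\{-c(x,y)+h(y)\}\quad\text{for all }x\in\X
\]
for some $h:\Y\to\R\cup\{-\infty\}$.
\end{Def}

For any function $\phi:\X\to\R$ and any $x,z\in\X$, define the compact set
\begin{equation}\label{eqn: S}
S(x,z)=\{y\in\Y \mid \phi(x)+c(x,y)\le\phi(z)+c(z,y)\}.
\end{equation}
The \emph{$c$-subdifferential} of $\phi$ at $x$ is $\partial^c\phi(x)=\bigcap_{z\in\X}S(x,z)$. The following fact is standard.

\begin{Lem}\label{lem: all}
A function $\phi:\X\to\R$ is $c$-convex if and only if $\partial^c\phi(x)\neq\emptyset$ for every $x\in\X$.
\end{Lem}
\begin{proof}
If $\phi$ is $c$-convex and $x\in\X$, there are $y_k\in\Y$ with
\[
\phi(x)+c(x,y_k)-\tfrac1k\le h(y_k)\le\phi(z)+c(z,y_k)\quad\text{for all }z\in\X.
\]
Any limit point of $(y_k)$ belongs to $\partial^c\phi(x)$. For the converse, put $h(y)=\inf_{z\in\X}\{\phi(z)+c(z,y)\}$. Then $-c(x,y)+h(y)\le\phi(x)$, with equality when $y\in\partial^c\phi(x)$.
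\end{proof}

\section{$c$-chords and alternative $c$-convex functions}\label{sec: alt}

\begin{Def}[\cite{Jeo25}]\label{def: alt}
The \emph{$c$-chord} between the points $X_i=(x_i,u_i)\in\X\times\R$, $i=0,1$, is the function
\[
F_{X_0X_1}(x)=\sup\{-c(x,y)+h \mid y\in\Y,\ h\in\R,\ -c(x_i,y)+h\le u_i,\ i=0,1\}.
\]
A function $\phi:\X\to\R$ is \emph{alternative $c$-convex} if $\phi\le F_{X_0X_1}$ on $\X$ whenever $X_0$ and $X_1$ lie on the graph of $\phi$.
\end{Def}

\begin{Lem}\label{lem: pairs}
A function $\phi:\X\to\R$ is alternative $c$-convex if and only if
\begin{equation}\label{eqn: pairs}
S(x,x_0)\cap S(x,x_1)\neq\emptyset\quad\text{for all }x,x_0,x_1\in\X.
\end{equation}
In particular, every $c$-convex function is alternative $c$-convex.
\end{Lem}
\begin{proof}
Let $X_i=(x_i,\phi(x_i))$. Taking the largest admissible $h$ for each $y$ gives
\[
F_{X_0X_1}(x)=\max_{y\in\Y}\Big(-c(x,y)+\min_{i=0,1}\{\phi(x_i)+c(x_i,y)\}\Big),
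\]
where the maximum is attained because $\Y$ is compact. So $\phi(x)\le F_{X_0X_1}(x)$ exactly when some $y$ belongs to both $S(x,x_0)$ and $S(x,x_1)$. The last claim follows from Lemma \ref{lem: all}.
\end{proof}

\section{Proof of the main theorem}

\subsection{The first part of the main theorem}\label{subsec: first}

In view of Lemma \ref{lem: pairs}, the first part reduces to the following statement.

\begin{Thm}
If $c$ has Loeper's property, then every alternative $c$-convex function $\phi$ is $c$-convex.
\end{Thm}
\begin{proof}
\emph{Step 1)} We show that $\partial^c\phi(x)\neq\emptyset$ if $\phi$ is differentiable at $x\in\Int{\X}$.

Fix $z\in\X$. The set $S(x,z)$ is a sublevel set of $-c(z,\cdot)+c(x,\cdot)$, and \eqref{L*} holds by Corollary \ref{cor: dual}. Hence the compact set $[S(x,z)]_x$ is convex.

Let $v\in\Rn$. For large $k$, \eqref{eqn: pairs} provides $y_k\in S(x,z)\cap S(x,x+v/k)$. By \eqref{eqn: S} and the mean value theorem,
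\[
\phi(x+v/k)-\phi(x)\ge c(x,y_k)-c(x+v/k,y_k)=\tfrac1k\langle-D_xc(\xi_k,y_k),v\rangle
\]
with $\xi_k\to x$. Multiply by $k$ and pass to a subsequence along which $y_k$ converges. We obtain
\[
\langle D\phi(x),v\rangle\ge\langle q,v\rangle\quad\text{for some }q\in[S(x,z)]_x.
\]
As $v$ is arbitrary, no hyperplane strictly separates $D\phi(x)$ from $[S(x,z)]_x$. Therefore $D\phi(x)=-D_xc(x,y)$ for some $y\in S(x,z)$. By the twist condition, this $y$ is the same for all $z$. Thus $y\in\partial^c\phi(x)$.

\medskip\noindent
\emph{Step 2)} Since $S(x,z)$ and $S(z,x)$ are non-empty, we have
\[
|\phi(x)-\phi(z)|\le\max_{y\in\Y}|c(x,y)-c(z,y)|\quad\text{for all }x,z\in\X.
\]
So $\phi$ is continuous on $\X$ and locally Lipschitz on $\Int{\X}$. By Rademacher's theorem and Lemma \ref{lem: top}, each $x\in\X$ is a limit of points $x_k$ to which Step 1 applies. Take $y_k\in\partial^c\phi(x_k)$. By continuity, any limit point of $(y_k)$ lies in $\partial^c\phi(x)$. Lemma \ref{lem: all} now shows that $\phi$ is $c$-convex.
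\end{proof}

\subsection{The second part of the main theorem}\label{subsec: second}

We use Lemma \ref{lem: key} to build a cone whose vertex $\bx$ is a strict local minimum but not a global one, and then we flatten the vertex.

\begin{Thm}
If $c$ does not have Loeper's property, then some alternative $c$-convex function is not $c$-convex.
\end{Thm}
\begin{proof}
By Corollary \ref{cor: dual}, \eqref{L*} fails. Let $\bx,\bz,\by,B,A$ and $f_y$ be as in Lemma \ref{lem: key}.

\medskip\noindent
\emph{Step 1) The construction.} By (a), there is $a>0$ with $f_y(\bz)<-a$ for all $y\in A$. Define
\[
K=\{y\in\Y \mid f_y(\bz)\le-a\},\qquad \psi(x)=\max_{y\in K}f_y(x).
\]
Then $K$ is compact, $A\subset\Int{K}$, and $\psi$ is continuous with $\psi(\bx)=0$ and $\psi(\bz)<0$. By (b) with $z=\bx$, we have $\psi>0$ on $\overline{B}\setminus\{\bx\}$. In particular, $\bz\notin B$.

For $z\neq\bx$, the function $y\mapsto f_y(z)$ has gradient $-D_yc(z,y)+D_yc(\bx,y)$, which never vanishes because $c$ is bi-twisted. Its maximum over $K$ is therefore not attained on $A\subset\Int{K}$. Since $(\X\setminus B)\times A$ is compact, there is $m>0$ such that
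\begin{equation}\label{eqn: far}
\psi(z)-f_y(z)\ge m\quad\text{for all }z\in\X\setminus B,\ y\in A.
\end{equation}
Choose an open ball $B'\subset B$ centered at $\bx$ on which $f_y\ge-m/2$ for all $y\in A$. Then choose $\epsilon\in(0,m/2]$ with $\psi\ge\epsilon$ on $\overline{B}\setminus B'$. These choices give
\begin{equation}\label{eqn: near}
\epsilon-f_y(x)\le m\quad\text{whenever }x\in B,\ \psi(x)<\epsilon,\ y\in A.
\end{equation}
Now set
\[
u=\begin{cases}\max\{\psi,\epsilon\}&\text{on }B,\\ \psi&\text{on }\X\setminus B,\end{cases}
\qquad\qquad \phi=u-c(\cdot,\by).
\]
By \eqref{eqn: f}, the functions $\phi+c(\cdot,y)$ and $u-f_y$ differ by a constant. Hence the sets \eqref{eqn: S} attached to $\phi$ are
\[
S(x,z)=\{y\in\Y \mid u(x)-f_y(x)\le u(z)-f_y(z)\}.
\]

\medskip\noindent
\emph{Step 2) The function $\phi$ is alternative $c$-convex.} We check \eqref{eqn: pairs} at each $x\in\X$.

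If $u(x)=\psi(x)$, take $y\in K$ with $f_y(x)=\psi(x)$. Since $u\ge\psi\ge f_y$ on $\X$, this $y$ belongs to $S(x,z)$ for every $z$.

Otherwise $x\in B$ and $\psi(x)<\epsilon=u(x)$. Consider any $z\in\X$.
\begin{itemize}
\item If $z\notin B$, then $S(x,z)$ contains $A$, by \eqref{eqn: far} and \eqref{eqn: near}.
\item If $z\in B$, then $u(z)\ge u(x)$. So $S(x,z)$ contains $\by$, because $f_{\by}\equiv0$. It also meets $A$, by (b) if $z\neq x$ and trivially if $z=x$.
\end{itemize}
If $x_0$ and $x_1$ both lie in $B$, then $S(x,x_0)$ and $S(x,x_1)$ share the point $\by$. If not, one of the two sets contains $A$ and the other meets $A$. This proves \eqref{eqn: pairs}.

\medskip\noindent
\emph{Step 3) The function $\phi$ is not $c$-convex.} Suppose that $y\in\partial^c\phi(\bx)$, so that $u-f_y$ attains its minimum over $\X$ at the interior point $\bx$. Since $u=\epsilon$ near $\bx$, we get $Df_y(\bx)=0$, and the twist condition gives $y=\by$. Then $u$ itself is minimal at $\bx$, although
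\[
u(\bz)=\psi(\bz)<0<\epsilon=u(\bx).
\]
Hence $\partial^c\phi(\bx)=\emptyset$, and $\phi$ is not $c$-convex by Lemma \ref{lem: all}.
\end{proof}

\end{document}
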